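\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}[lemma]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Two thresholds for Perfect Learning by Ising perceptrons\\ under input-dependent noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the exact identification, or Perfect Learning, of a perceptron with $N$ Ising weights. The noise may depend on the input in an arbitrary unknown way, subject to a margin condition with exponent $\delta$. With unlimited computation, $O(N)$ examples suffice exactly when $\delta<1/2$, the value found by Uezu for noise depending on the teacher's field alone. We show that computation brings in a second threshold. For $\delta<1/3$, an on-line rule reaches Perfect Learning in one pass over $O(N)$ examples. For $\delta\ge1/3$, no statistic of low degree can even test a proposed teacher with $O(N)$ examples. For every $\delta$ we give an explicit exponent $\kappa(\delta)$ and a polynomial-time algorithm using $N^{\kappa(\delta)+\eps}$ examples. This exponent exceeds the information-theoretic one exactly when $1/3<\delta<3/2$, and throughout that range we prove matching lower bounds for low-degree statistics and statistical query algorithms.
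\end{abstract}

\section{Introduction}

A perceptron with discrete weights can coincide with its teacher after a number of examples $p$ which is proportional to the number of weights $N$ \cite{Gy,STS}. This is called Perfect Learning (PL). A basic question is which kinds of noise allow it.

Uezu \cite{Ue} considered rules whose mean output is a function of the teacher's field $u^o$, behaving like $\sgn(u^o)|u^o|^\delta$ near zero. His replica calculation gives PL at finite $\alpha=p/N$ if and only if $\delta<1/2$, in agreement with Seung's annealed bounds \cite{Se}. This leaves two questions. The first is what happens when the noise depends on the whole input. The second is whether PL can be reached without searching through $2^N$ students. The rigorous theory of \cite{Ba} includes message passing, but it also assumes a channel which depends only on $u^o$. On-line rules with hidden synaptic states were studied in \cite{BBBZ}.

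For input-dependent noise, the role of $\delta$ is played by Tsybakov's margin exponent \cite{Ts}. Diakonikolas et al.\ \cite{DKTZ,DKKTZ} showed that halfspaces can be learnt under this noise in polynomial time, from a large polynomial number of examples. Sharper bounds are due to Zhang and Li \cite{ZL,LZ}. If the algorithm of \cite{ZL} is run to accuracy $N^{-1/2}$ and rounded, it gives PL for $\delta<1$ from $N^{3/(2-2\delta)}$ examples up to logarithms. This is $N^{3/2}$ even at $\delta=0$. A gap between information and computation is known for biased Gaussian halfspaces with constant noise \cite{DDKWZ}.

In this paper we answer the two questions together. We give an on-line algorithm which reaches PL at finite $\alpha$ for $\delta<1/3$. For larger $\delta$ we give polynomial-time algorithms, and lower bounds with the same exponent. As is usual for problems on random data, the computational lower bounds concern specified classes of algorithms. No replica argument is used.

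The model and the results are stated in \S2. The minimum-error algorithm is treated in \S3. In \S4 and \S5 we analyse a first-order and a second-order algorithm. The lower bounds are proved in \S6, and \S7 contains a summary and discussion. Three auxiliary calculations are placed in the appendices.

\section{Formulation}

\subsection{Rules}

An example is a pair $(x,r)$, where $x$ is a standard Gaussian vector in $\mathbb R^N$ and $r=\pm1$. Examples are independent and identically distributed. The teacher is $w^o\in\{\pm1\}^N$, and we put
\[
u^o=w^o\cdot x/\sqrt N,\qquad P(x)=\E[r\mid x].
\]
Let $\delta\ge0$ and $a>0$. The rule $P$ belongs to the class $\mathcal C(\delta,a)$ if
\begin{equation}\label{T}
\E[P(x)\sgn(u^o)1_B(x)]\ge a\Pr(B)^{1+\delta}\quad\text{for every Borel set }B .
\end{equation}
This is the integral form of Tsybakov's condition with parameter $1/(1+\delta)$. It implies $P\sgn(u^o)=|P|$ almost everywhere.

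A sufficient condition for \eqref{T}, with $a=a_\delta\equiv2^{-3-\delta}$, is that for some unit vector $e$,
\begin{equation}\label{floor}
P(x)\sgn(u^o)\ge m(e\cdot x),\qquad m(u)\equiv\tfrac14\min(|u|,1)^\delta .
\end{equation}
Indeed, at least half of the measure of $B$ lies where $|e\cdot x|>\Pr(B)/2$. By the same argument, the rules of \cite{Ue} satisfy \eqref{T} with the same $\delta$ and some $a>0$.

The spherical inputs of \cite{Ue} give an equivalent problem. By integration over level sets and Jensen's inequality, \eqref{T} extends from $1_B$ to functions with values in $[0,1]$. It is therefore preserved when a Gaussian input is normalized, and when a spherical input is given an independent random length.

The learner knows $\delta$ and $a$, but not $P$. An algorithm \emph{achieves PL} if it outputs $w^o$ with probability tending to 1 as $N\to\infty$, uniformly over $\mathcal C(\delta,a)$. Time is counted in real arithmetic operations, including elementary functions. Positive constants $c,C$ may depend on $\delta$, $a$ and other fixed parameters, and $N$ is always large. Hamming distance is written $\dist$.

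\subsection{Results}

\begin{theorem}\label{th1}
The minimum-error algorithm achieves PL with $CN$ examples if $\delta<1/2$, and with $CN^{\delta+1/2}\ln N$ examples if $\delta\ge1/2$. If $\delta\ge1/2$ and $a\le a_\delta$, no algorithm achieves PL with $cN^{\delta+1/2}\ln N$ examples.
\end{theorem}

This is the benchmark, and its proof is standard. The main results are the next two theorems. Put $\delta_1=(\sqrt{41}-3)/4\simeq0.851$ and
\begin{equation}\label{kappa}
\kappa(\delta)=\begin{cases}
1, & 0\le\delta\le1/3,\\
(1+3\delta)/2, & 1/3\le\delta\le1/2,\\[1mm]
\dfrac{(1+2\delta)(2+\delta)}{2\delta^2-\delta+4}, & 1/2\le\delta\le\delta_1,\\[3mm]
(5+2\delta)/4, & \delta_1\le\delta\le3/2,\\
\delta+1/2, & \delta\ge3/2.
\end{cases}
\end{equation}

\begin{theorem}\label{th2}
(i) For $\delta<1/3$, PL is achieved in one pass over $CN$ examples, with $O(N)$ stored numbers and $O(N)$ operations per example.

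(ii) For every $\delta\ge0$ and $\eps>0$, PL is achieved in polynomial time with $N^{\kappa(\delta)+\eps}$ examples.
\end{theorem}

A statistic has \emph{degree} at most $D$ if it is a sum of square-integrable functions, each depending on at most $D$ examples \cite{BBHLS}. This includes all polynomials of degree $D$.

A \emph{statistical query} is a function of one example with values in $[0,1]$. If its mean is $\mu$, the oracle $\mathrm{VSTAT}(p)$ may answer with any number within $\max\{1/p,\sqrt{\mu(1-\mu)/p}\}$ of $\mu$ \cite{FGRVX}. This is the accuracy of an average over $p$ examples.

\begin{theorem}\label{th3}
Let $1/3\le\delta<3/2$, $a\le a_\delta$ and $0<\eps<1/2$. There are $\gamma>0$, a rule $P_0$ and a finite family of rules $P_S$ in $\mathcal C(\delta,a)$, all with different teachers, such that the following holds. Let $\E_0$ refer to examples from $P_0$, and $\E_1$ to examples from $P_S$ with one uniformly chosen $S$.

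(i) For $p\le N^{\kappa(\delta)-\eps}$, uniformly over statistics $\psi$ of $p$ examples with degree at most $N^\gamma$,
\[
|\E_1\psi-\E_0\psi|\le o(1)\sqrt{\operatorname{Var}_0\psi}.
\]
For $\delta=1/3$ this holds for all $p\le cN\ln N$.

(ii) For a suitable $\mathrm{VSTAT}(N^{\kappa(\delta)-\eps})$ oracle, any algorithm making at most $2^{N^\gamma/2}$ queries finds the teacher of $P_S$ with probability $o(1)$.
\end{theorem}

Any algorithm which achieves PL distinguishes $\E_0$ from $\E_1$. Thus (i) concerns a task which is easier than PL.

\subsection{Examples in a band}

For $w\in\mathbb R^N$ let $\hat w=w/|w|$, with $\hat 0$ a fixed unit vector. Let $\vartheta$ be the angle between $\hat w$ and $w^o$. If $\vartheta<\pi/2$, then
\begin{equation}\label{round}
\dist(\sgn\hat w,w^o)\le N\sin^2\vartheta ,
\end{equation}
because each wrong sign contributes at least 1 to the squared distance from $w^o$ to its projection on $\hat w$.

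Let $0<\sigma\le1$. A \emph{band example} for $w$ is obtained by reading new examples until $|\hat w\cdot x|\le\sigma$. This event has a probability which does not depend on $w$ and is at least $\sigma/3$. By Chebyshev's inequality, $n$ band examples cost at most $6n/\sigma$ examples, except with probability $1/n$. We always halt if this budget is exceeded.

Write $\Pr_w$ and $\E_w$ for the law of a band example. Under this law $x=u\hat w+x_\perp$, where $|u|\le\sigma$ and $x_\perp$ is an independent standard Gaussian vector orthogonal to $\hat w$. Hence $u^o=u\cos\vartheta+z\sin\vartheta$, with $z$ standard Gaussian and independent of $u$.

\begin{lemma}\label{band}
Put $A=\E_w|P|$ and $G=\E_w[ru^o]=\E_w|Pu^o|$.

(a) $\Pr_w(|u^o|<\beta\sin\vartheta)\le\beta$ for every $\beta>0$.

(b) If $\Pr_w(B)\ge1/2$, then $\E_w[|P|1_B]\ge c\sigma^\delta$.

(c) $\sin\vartheta\le C\sigma^{-\delta}G$ and $A\sin\vartheta\le C\sigma^{-\delta/2}G$.
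\end{lemma}

\begin{proof}
Part (a) holds because the density of $z$ is less than $1/2$. Part (b) is \eqref{T} for the intersection of $B$ with the band. Together they give $G\ge c\sigma^\delta\sin\vartheta$. Taking $\beta=A/2$ in (a) gives
\[
G\ge\tfrac A2\sin\vartheta\,\bigl(A-\tfrac A2\bigr)=\tfrac14A^2\sin\vartheta .
\]
The product of these two lower bounds gives the last assertion.
\end{proof}

\section{Minimum-error algorithm}

We prove Theorem \ref{th1}. The upper bound is the usual first-moment argument \cite{Se,HKST}.

A student at distance $j$ from $w^o$ disagrees with the teacher on a set of measure $\beta=\vartheta/\pi\ge(2/\pi)\sqrt{j/N}$. Let $\beta_\pm$ be the probability that $x$ lies in this set and $r\sgn u^o=\pm1$. By \eqref{T}, $\beta_+-\beta_-\ge a\beta^{1+\delta}$. By Chernoff's bound, the student makes no more errors than the teacher with probability at most
\[
\bigl(1-(\sqrt{\beta_+}-\sqrt{\beta_-})^2\bigr)^p\le\exp(-pa^2\beta^{1+2\delta}/2).
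\]
For the stated values of $p$ this is at most $(eN/j)^{-2j}$ for all $1\le j\le N$. There are at most $(eN/j)^j$ such students, and $\sum_j(eN/j)^{-j}\to0$. Hence $w^o$ is the unique minimizer with probability $1-o(1)$.

For the lower bound, put $\one=(1,\dots,1)$, $u=\one\cdot x/\sqrt N$ and
\[
P_0=m(u)\sgn u,\qquad P_j=m(u)\sgn(u-2x_j/\sqrt N)\quad(1\le j\le N).
\]
By \eqref{floor}, $P_j$ is in the class, and its teacher is $\one$ with the $j$-th sign reversed. Given $x_j$, the density of $u$ is bounded. So the relative entropy of one example from $P_j$ with respect to one from $P_0$ is at most
\[
\E\frac{(P_j-P_0)^2}{1-P_0^2}\le C\,\E\bigl[|u|^{2\delta};\,|u|\le2|x_j|/\sqrt N\bigr]\le CN^{-\delta-1/2}.
\]
By Fano's inequality, a uniformly chosen $j$ is identified with probability at most $(CpN^{-\delta-1/2}+\ln2)/\ln N$. This completes the proof.

\section{First-order algorithm}

In this section $\delta<1$. The following lemma, proved in Appendix A, provides a starting point.

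\begin{lemma}\label{start}
One pass over $CN$ examples, with $O(N)$ memory and $O(N)$ operations per example, gives with probability $1-o(1)$ an Ising vector within distance $10^{-6}N$ of $w^o$.
\end{lemma}

\subsection{One stage}

We apply Hebb's rule to hidden fields, using only band examples. Mirror descent on band examples is the method of \cite{ZSA,ZL}. The difficulty here is that the noise can push a good student away from the teacher, so that a plain average of the students need not be accurate. We weight each student by its observed margin, and use the same weights to decide when to stop.

Suppose that an Ising vector $\bar w$ with $\dist(\bar w,w^o)\le k$ is given, where
\[
\max(1,N\sigma^{2-\delta})\le k\le10^{-3}N .
\]
With a small absolute constant $c_1$, put
\[
F=3k\ln(N/k),\qquad n=\Bigl\lceil\frac{F^2}{N\sigma^{2+\delta}}\Bigr\rceil,\qquad \eta=\frac{c_1}{\sqrt n},\qquad h_0=\tfrac12\ln(N/k)\,\bar w .
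\]
Note that $20k\le F<N/16$ and $n\ge F$. At time $t$ the student is $w_t=\tanh h_t$, componentwise. Draw a band example $(x_t,r_t)$ for $w_t$ and set
\begin{equation}\label{rule}
h_{t+1}=h_t+\eta r_tx_t,\qquad \tau_t=\eta r_t\,w_t\cdot x_t+3F/n,\qquad S_t=\sum_{s<t}\tau_s .
\end{equation}
Let $T$ be the first $t\le n$ with $S_t\ge F$, and $T=n$ if there is none. The output is $\sgn W$, where $W=\sum_{t<T}\tau_t\hat w_t$.

\begin{prop}\label{first}
With probability at least $1-C/k$, we have $\dist(\sgn W,w^o)\le C_2N\sigma^{2-\delta}$, where $C_2\ge1$ depends only on $\delta$ and $a$. The stage reads at most $CF^2/(N\sigma^{3+\delta})$ examples.
\end{prop}

\begin{proof}
Define
\[
\Phi(h)=\sum_j\Phi^j,\qquad \Phi^j=\ln(2\cosh h_j)-h_jw^o_j=\ln(1+e^{-2h_jw^o_j}).
\]
With $w=\tanh h$ and $\pi_j=(1-w_jw^o_j)/2$ we have $\Phi^j=-\ln(1-\pi_j)\ge\pi_j$. Therefore
\begin{equation}\label{pot}
\nabla\Phi=w-w^o,\qquad \cosh^{-2}h_j\le4\Phi^j,\qquad N\sin^2\vartheta\le|w-w^o|^2\le4\Phi .
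\end{equation}
Write $\Phi_t=\Phi(h_t)$. Initially $\Phi_0\le k+k\ln(1+N/k)\le F$. Taylor's formula gives
\[
\Phi_{t+1}-\Phi_t=\eta r_t(w_t-w^o)\cdot x_t+\rho_t,\qquad
0\le\rho_t\le2\eta^2\sum_j\Phi^j_t\,x_{tj}^2e^{2|x_{tj}|}.
\]

Let $T'$ be the smaller of $T$ and the first time at which $\Phi_t>4F$. Let $\E_t$ denote expectation given the past, and let $\vartheta_t,A_t,G_t$ be the quantities of Lemma \ref{band} for $w_t$. For $t<T'$,
\[
\E_t\rho_t\le C\eta^2F,\qquad \E_t\rho_t^2\le C\eta^4F^2,\qquad \E_t(w^o\cdot x_t)^2\le N(\sigma^2+\sin^2\vartheta_t)\le CF,
\]
with absolute constants. Choose $c_1$ so that $\sum_{t<T'}\E_t\rho_t\le F/4$.

The martingale part of $\sum_t(\rho_t-\eta r_tw^o\cdot x_t)$, stopped at $T'$, has variance at most $C(F+F^2/n)\le CF$. By Kolmogorov's inequality it stays below $F/4$, except with probability $C/F$. On this event, for all $t\le T'$,
\begin{equation}\label{budget}
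\Phi_t+\eta\sqrt N\sum_{s<t}G_s+\frac{3Ft}{n}\le S_t+\frac32F .
\end{equation}

Since $|\tau_t|\le\sqrt k+3\le F/4$, we have $S_t\le5F/4$ for $t\le T$. So the right side of \eqref{budget} is less than $3F$. All three terms on the left are nonnegative. The first shows that $T'=T$, and the third shows that $T<n$. Consequently
\begin{equation}\label{stop}
S_T\ge F,\qquad \eta\sqrt N\sum_{t<T}G_t\le3F .
\end{equation}

We now estimate $W-S_T\hat w^o=\sum_{t<T}\tau_t(\hat w_t-\hat w^o)$. For $t<T'$, \eqref{pot} gives $|w_t-w^o|^2<N$. Hence $\vartheta_t<\pi/2$ and $|\hat w_t-\hat w^o|\le2\sin\vartheta_t$. By Lemma \ref{band}(c) and the choice of $n$,
\[
|\E_t\tau_t|\sin\vartheta_t\le\Bigl(\eta\sqrt N\sigma A_t+\frac{3F}n\Bigr)\sin\vartheta_t\le C\sigma^{1-\delta/2}\,\eta\sqrt N\,G_t .
\]
By \eqref{stop}, the sum of the conditional means has norm at most $C\sigma^{1-\delta/2}F$.

The remaining vector martingale, stopped at $T'$, has mean square norm at most $n\cdot\eta^2N\sigma^2\cdot CF/N\le C\sigma^2F$. Its norm is thus at most $\sigma F$, except with probability $C/F$. It follows that
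\[
|W/S_T-\hat w^o|\le C\sigma^{1-\delta/2}.
\]
Each wrong sign of $W$ contributes at least $1/N$ to the square of the left side. The number of examples is the budget $6n/\sigma$.
\end{proof}

\subsection{Perfect Learning for $\delta<1/3$}

Fix $0\le\xi<1$ and $0<\eps<1$. Define error fractions backwards from $\varrho_I=N^{\xi-1}/2$ by $\varrho_{i+1}=\varrho_i^{1+\eps}$, choosing $I=O(\ln\ln N)$ so that $10^{-6}\le\varrho_0\le10^{-3}$.

Start from Lemma \ref{start}. For $i=0,\dots,I-1$ apply Proposition \ref{first} with $k=N\varrho_i$ and $C_2\sigma^{2-\delta}=\varrho_{i+1}$. In every stage $k\ge N^{\eps/2}/2$, so the total probability of failure is $o(1)$. The final distance is at most $N^\xi/2$, and the number of examples is at most
\begin{equation}\label{cost}
CN+CN\sum_{i<I}\varrho_i^{\,\zeta}\ln^2\frac1{\varrho_i},\qquad
\zeta=2-(1+\eps)\frac{3+\delta}{2-\delta}=\frac{1-3\delta}{2-\delta}-O(\eps).
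\end{equation}

If $\delta<1/3$, take $\xi=0$ and $\eps$ so small that $\zeta>0$. The sum is bounded, since $\varrho_i\le10^{-3(1+\eps)^i}$. This proves Theorem \ref{th2}(i).

If $1/3\le\delta<1$, then \eqref{cost} shows that distance $N^\xi$ is reached with $N^{e_1(\xi)+O(\eps)}$ examples, where
\begin{equation}\label{e1}
e_1(\xi)=\xi+(1-\xi)\frac{1+2\delta}{2-\delta}.
\end{equation}

\section{Second-order algorithm}

Put $y=w\cdot x$ and $y^o=w^o\cdot x$. Suppose that Hebb's term $rx$ is multiplied by a weight $U(x)\ge0$. Its mean projection on $w^o-w$ is then
\[
\E_w[ry^oU]-\E_w[ryU].
\]
The first term is nonnegative for every $U$. In a thin band, the second can compete with it only through examples with small $|y^o|$, and the weight $(y^o)^2$ would suppress those. This weight is unknown, but it is a fixed quadratic form, so an on-line player can compete with it.

Squares of polynomials were used as weights in \cite{DKTZ}. Here several quadratic weights and the student are learnt simultaneously, from the same examples.

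\subsection{On-line players}

A density matrix is a positive semidefinite matrix of trace one. We use the following form of the matrix exponentiated gradient method \cite{TRW}, proved in Appendix B. The norm $\|\cdot\|$ is the operator norm.

\begin{lemma}\label{game}
Let $Z^o$ be an unknown $l\times l$ density matrix, and let $n$, $\Lambda>0$ and $0<\zeta\le1$ be given. There is a player who maintains a density matrix $Z$ and processes symmetric matrices $J$ of two kinds, in any order and each in polynomial time:
\begin{itemize}
\item at most $n$ \emph{losses}, satisfying $\|J\|\le\Lambda\sqrt n$ and $\tr J^2Z\le\Lambda^2$;
\item \emph{corrections}, satisfying $\|J\|\le1$ and $\tr J(Z-Z^o)\ge\zeta$.
\end{itemize}
Here $Z$ is the matrix held before $J$ is processed. The sum of $\tr J(Z-Z^o)$ over the losses is at most $(1+\ln l)\Lambda\sqrt n$, and there are at most $4(3n+\ln l)/\zeta^2$ corrections.
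\end{lemma}

We use two encodings.
\begin{itemize}
\item In the \emph{$\ell_1$ encoding}, a vector in $\mathbb R^l$ of $\ell_1$ norm at most $\rho$ is written $\rho(Z_{jj}-Z_{l+j,l+j})_{j\le l}$, with $Z$ diagonal of size $2l$. A linear functional $f$ becomes $J=\rho\,\mathrm{diag}(f,-f)$.
\item In the \emph{trace encoding}, a positive semidefinite matrix of trace at most $\rho$ is $\rho$ times the leading block of a density matrix one size larger. A symmetric functional $f$ becomes $J=\rho(f\oplus0)$.
\end{itemize}
For matrices, the $\ell_1$ encoding leads to the relaxation used for sparse principal components in \cite{AGJL}.

\subsection{One stage}

Fix $\delta\ge0$ and $0<\eps\le1/4$. Put $M=\lceil2(\delta+1)/\eps\rceil$ and $K=N^{\eps/(M+1)}$.

\begin{prop}\label{second}
Let $1\le k\le N$ and $1/N\le\sigma\le N^{-\eps}\sqrt{k/N}$. Put
\[
\nu=\min\{k(1+N\sigma^2),\,N\}.
\]
Given an Ising vector $\bar w$, a polynomial-time algorithm reads at most $CN^{3\eps}\nu\sigma^{-1-2\delta}$ examples and returns a list of Ising vectors. If $\dist(\bar w,w^o)\le k$, then with probability $1-o(1)$ the list contains a vector at distance less than $k/K$ from $w^o$.
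\end{prop}

\begin{proof}
\emph{The algorithm.} Put
\[
b=\sigma\sqrt N,\quad L=\ln N,\quad \lambda=\frac{4bL}{\sqrt k},\quad \iota=N^{-\delta-3},\quad n=\lceil N^{3\eps}\nu\sigma^{-2\delta}\rceil .
\]
Then $b\le\sqrt k$ and $\lambda\le N^{-\eps/2}$. Define
\[
X=X(x)=(\bar w\cdot x/\sqrt k,\ x),\qquad d^o=w^o-\bar w,\qquad v^o=(\sqrt k,\ d^o),\qquad B^o=v^o(v^o)^{\mathsf T}.
\]
We have $v^o\cdot X=y^o$, $|d^o|_1\le2k$ and $|d^o|\le2\sqrt k$. The matrix $B^o$ has entrywise $\ell_1$ norm at most $9k^2$ and trace at most $5k$.

Player $0$ holds a vector $d$ in the $\ell_1$ encoding with $\rho=2k$, and is compared with $d^o$. Players $i=1,\dots,M$ hold symmetric matrices $B_i$, and are compared with $B^o$. They use the $\ell_1$ encoding with $\rho=9k^2$ if $\nu<N$, and the trace encoding with $\rho=5k$ if $\nu=N$. All players use $\Lambda=\sqrt{k\nu}\,L^C$ and $\zeta=N^{-C}$, with $C$ large. Each of $n$ rounds has three steps.

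\begin{enumerate}
\item Correct player $0$ until $|d|\le3\sqrt k$. Put $w=\bar w+d$, and add $\pm\sgn\hat w$ to the list.
\item Compute $\Sigma=\E[X(x_\perp)X(x_\perp)^{\mathsf T}]$, which depends only on $w$, $\bar w$ and $k$. Correct each matrix player until
\begin{equation}\label{constr}
B_i+\iota I\succeq0,\qquad \tr B_i\le6k,\qquad \tr\Sigma B_i\ge k/(2K).
\end{equation}
\item Draw a band example for $w$, and put
\[
q_i=X^{\mathsf T}(B_i+\iota I)X/k,\qquad U_0=1,\quad U_i=q_1\cdots q_i,\qquad \omega=\sum_{i=0}^M\lambda^{M-i}U_i .
\]
Give player $0$ the loss functional $-r\omega x$, and player $i$ the loss functional $ryU_{i-1}XX^{\mathsf T}/k$.
\end{enumerate}
The algorithm halts early if a loss, or the number of corrections, exceeds its bound in Lemma \ref{game}. It therefore always runs in polynomial time.

\medskip\noindent\emph{Corrections.} In step 1 we use the functional $d/|d|$, whose value on $d-d^o$ is at least $\sqrt k$. After this step,
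\[
\tr\Sigma B^o=N\sin^2\vartheta\le|d-d^o|^2\le25k .
\]
Call the round \emph{far} if $N\sin^2\vartheta\ge k/K$. If some round is not far, the list contains the required vector by \eqref{round}. We may thus restrict attention to far rounds.

If the first condition in \eqref{constr} fails, symmetric Gaussian elimination gives a unit vector $e$ with $e^{\mathsf T}B_ie<-\iota$. For the three conditions we use the functionals $-ee^{\mathsf T}$, $I$ and $-\Sigma$. When the respective condition fails, their values on $B_i-B^o$ are at least $\iota$, $k$ and $k/(2K)$. After normalization, all of these are valid corrections with $\zeta=N^{-C}$.

\medskip\noindent\emph{Size of the losses.} Since $\bar w\cdot x_\perp=-d\cdot x_\perp$, we have $\|\Sigma\|\le10$. Also $|X(u\hat w)|^2\le2$. So for every unit vector $v$, given $u$, the variable $v\cdot X$ is Gaussian with bounded mean and variance. By \eqref{constr},
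\begin{equation}\label{sq}
q_i=\sum_j\mu_j(v_j\cdot X)^2,\qquad |v_j|=1,\quad \mu_j\ge0,\quad \sum_j\mu_j\le7 .
\end{equation}
Jensen's inequality gives $\E_we^{q_i/C}\le C$. The same holds for $(y^o)^2/k$ and for the square of each component of $X$. Hence, except with probability smaller than every power of $N$,
\begin{equation}\label{typ}
|X|_\infty\le L,\qquad |y^o|\le L\sqrt k,\qquad q_i\le L^2\quad(1\le i\le M).
\end{equation}
We always have $|y|\le\sigma|w|\le4b$.

On the event \eqref{typ}, player $0$ has $\|J\|\le kL^C$. A matrix player in the $\ell_1$ encoding has $\|J\|\le bkL^C$. In the trace encoding,
\[
\|J\|\le bNL^C,\qquad \tr J^2Z\le5y^2U_{i-1}^2|X|^2q_i\le b^2NL^C,
\]
and $n\ge N$. In each case the conditions of Lemma \ref{game} hold.

\medskip\noindent\emph{Sum of the regrets.} Suppose that every round reached is far and satisfies \eqref{typ}. Then Lemma \ref{game} excludes an early halt, and it gives
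\begin{align*}
\sum_t r\omega\,(y^o-y)&\le\sqrt{k\nu n}\,L^C,\\
\sum_t ry\Bigl(U_i-U_{i-1}\frac{(y^o)^2+\iota|X|^2}{k}\Bigr)&\le\sqrt{k\nu n}\,L^C\qquad(1\le i\le M).
\end{align*}
Multiply the $i$-th inequality by $\lambda^{M-i}$ and add all of them to the first. The terms $ryU_i$ with $i\ge1$ cancel, and we obtain
\begin{equation}\label{sumY}
\sum_tY_t\le\sqrt{k\nu n}\,L^C,
\end{equation}
where
\[
Y=r\omega y^o-\lambda^Mry-\sum_{i=1}^M\lambda^{M-i}\,ryU_{i-1}\frac{(y^o)^2+\iota|X|^2}{k}.
\]

\medskip\noindent\emph{Mean of $Y$ in a far round.} Put $G_i=\E_w[ry^oU_i]=\E_w[|Py^o|U_i]\ge0$. Splitting at $|y^o|=L\sqrt k$ gives
\[
\bigl|\E_w[ryU_{i-1}(y^o)^2/k]\bigr|\le\frac{4b}k\,\E_w[|P|(y^o)^2U_{i-1}]\le\lambda G_{i-1}+N^{-\delta-1}.
\]
The terms $\lambda G_{i-1}$ are cancelled by the terms with $i<M$ in $\E_w[r\omega y^o]=\sum_i\lambda^{M-i}G_i$. As $\lambda^M\le N^{-\delta-1}$ and $\iota N\le N^{-\delta-1}$, we get
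\[
\E_wY\ge G_M-C\sqrt k\,N^{-\delta-1}.
\]

To bound $G_M$, put $V_j=v_j^{\mathsf T}\Sigma v_j$ in \eqref{sq}. By \eqref{constr}, $\sum_j\mu_jV_j\ge1/(2K)$. With $\beta=1/(8M)$, each event $(v_j\cdot X)^2<\beta^2V_j$ has probability at most $\beta$. By Markov's inequality, except with probability $2\beta$, the indices for which it occurs carry at most half of $\sum_j\mu_jV_j$. In that case $q_i\ge\beta^2/(4K)$.

Taking a union over $i$ and using Lemma \ref{band}(a), we find that with probability at least $1/2$,
\[
|y^o|U_M\ge c\sqrt k\,K^{-M-1/2}\ge c\sqrt k\,N^{-\eps}.
\]
Lemma \ref{band}(b) and $\sigma\ge1/N$ now yield
\[
\E_wY\ge c\,\sigma^\delta\sqrt k\,N^{-\eps}.
\]

\medskip\noindent\emph{Conclusion.} The moment bounds above give $\E_wY^2\le Ck$. Stop the martingale part of $\sum_tY_t$ when a round is not far or the algorithm halts. Its final value is at least $-L\sqrt{kn}$ with probability $1-O(L^{-2})$. On this event, \eqref{sumY} implies
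\[
n\le N^{2\eps}\nu\sigma^{-2\delta}L^C,
\]
contrary to the choice of $n$. Hence, with probability $1-o(1)$, some round is not far. The budget $6n/\sigma$ gives the stated number of examples.
\end{proof}

\subsection{Number of examples}

Apply Proposition \ref{second} repeatedly, dividing $k$ by $K$ each time, until $k/K\le1$. Each stage is run from every member of the current list, and all these runs share one new batch of examples. Only the run from one good member needs to succeed, and that member is independent of the new batch.

There are $O(\eps^{-2})$ stages. So the final list has polynomial size, and it contains $w^o$ with probability $1-o(1)$. We output the member with the fewest errors on a further batch of the size given in Theorem \ref{th1}. By \S3 this is $w^o$, with probability $1-o(1)$.

For $k=N^\xi$ we use either the \emph{narrow band} $\sigma=N^{-1/2-\eps}$ or the \emph{wide band} $\sigma=N^{-\eps}\sqrt{k/N}$. Up to a factor $N^{O(\eps)}$, their costs are $N^{e_2(\xi)}$ and $N^{e_3(\xi)}$ respectively, where
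\[
e_2(\xi)=\xi+\delta+\tfrac12,\qquad e_3(\xi)=\min(2\xi,1)+(1-\xi)(\delta+\tfrac12).
\]
For $\delta<2$ and $\xi\le1/2$, direct calculation gives
\begin{equation}\label{cross}
e_1(\xi)\ge e_3(\xi)\iff\xi\le\xi_*\equiv\frac{\delta(1+2\delta)}{2\delta^2-\delta+4},
\end{equation}
with equality at $\xi_*$. Moreover $\xi_*\le1/2$ if and only if $\delta\le\delta_1$.

\medskip\noindent
(I) $1/3\le\delta\le1/2$. Use \S4 down to $\xi=\delta/2$, and then the narrow band. The function $e_2$ is increasing, and $e_1(\delta/2)=e_2(\delta/2)=\kappa(\delta)$.

\smallskip\noindent
(II) $1/2\le\delta\le\delta_1$. Use \S4 down to $\xi_*$, and then the wide band. The function $e_3$ is increasing on $[0,1/2]$, and $e_1(\xi_*)=e_3(\xi_*)=\kappa(\delta)$.

\smallskip\noindent
(III) $\delta\ge\delta_1$. Start from any $\bar w$ with $k=N$, and use the wide band throughout. The maximum of $e_3$ is attained at $\xi=1/2$ if $\delta\le3/2$, and at $\xi=0$ otherwise. It equals $\kappa(\delta)$.

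\medskip
In all cases $\kappa(\delta)\ge\max(1,\delta+1/2)$, so the last batch is also covered. Since $\eps$ is arbitrary, Theorem \ref{th2}(ii) follows.

\section{Lower bounds}

Let $1/3\le\delta<3/2$. We hide the teacher near the vector $\one$, and choose the noise so that first moments carry information only in a thin band. Hiding a sparse direction by matching moments is the method of \cite{DKS}. The passage from correlations to the two lower bounds follows \cite{FGRVX,BBHLS}.

\subsection{Construction of the rules}

Fix $0<\xi<1/2$ and put $k=\lceil N^\xi\rceil$. For a set $S$ of $k$ indices, let $w^S=\one-2\cdot1_S$. Then
\[
\frac{w^S}{\sqrt N}=\cos\vartheta\,\frac{\one}{\sqrt N}+\sin\vartheta\;v_S,\qquad
v_S=\frac{(k/N)\one-1_S}{\sqrt{k(1-k/N)}},\qquad \cos\vartheta=1-\frac{2k}N,
\]
and $v_S$ is a unit vector orthogonal to $\one$. Put
\[
u=\one\cdot x/\sqrt N,\qquad z=v_S\cdot x,\qquad \theta=\tan\vartheta,\qquad s=u/\theta,\qquad \sigma=C_0\theta^{2/(2-\delta)} .
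\]
Here $\theta$ is of order $\sqrt{k/N}$, $C_0$ is a large constant, and $\sigma<\theta$ for large $N$. The output of $w^S$ is $\sgn(s+z)$.

Let $\varphi$ be the standard Gaussian density. For $u>0$, put $\bar s=\min(s,1)$ and
\begin{align}
f(u,z)&=m(u)\bigl(4\cdot1_{\{z>-s\}}-1\bigr)+g(u)1_{\{-\bar s<z<0\}},\label{f}\\
g(u)&=\frac{4m(u)\varphi(s)}{\varphi(0)-\varphi(\bar s)}\,1_{\{u>\sigma\}} .\nonumber
\end{align}
Extend $f$ by $f(-u,-z)=-f(u,z)$. The second term of \eqref{f} makes some labels more reliable. Its size is chosen so that
\begin{equation}\label{cancel}
\E_z[zf(u,z)]=0\qquad(|u|>\sigma).
\end{equation}

We have
\begin{equation}\label{g}
g(u)\le Cu^\delta e^{-s^2/2}/\bar s^{\,2}.
\end{equation}
For $\sigma<u\le\theta$ this is at most $C\theta^2\sigma^{\delta-2}=CC_0^{\delta-2}$, and for $u>\theta$ it is at most $C\theta^\delta$. So $g\le1/4$ when $C_0$ and $N$ are large, and then $|f|\le1$.

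Define
\[
P_S(x)=f(u,v_S\cdot x),\qquad P_0(x)=f_0(u)\equiv\E_zf(u,z).
\]
From \eqref{f}, $f\sgn(s+z)\ge m(u)$ and $m(u)\le f_0(u)\sgn u\le7/8$. By \eqref{floor}, $P_S$ and $P_0$ belong to $\mathcal C(\delta,a)$, with teachers $w^S$ and $\one$.

\subsection{Correlations}

The likelihood ratio of one example is $\mathcal L_S=(1+rP_S)/(1+rP_0)$. Let $f_j(u)$ be the coefficients of $f(u,\cdot)$ in the orthonormal Hermite basis, and put $\rho=v_S\cdot v_{S'}$. Summing over $r$, we get
\[
\chi\equiv\E_0[(\mathcal L_S-1)(\mathcal L_{S'}-1)]=\E\frac{(P_S-P_0)(P_{S'}-P_0)}{1-P_0^2}=\sum_{j\ge1}\lambda_j\rho^j,
\]
where $\lambda_j=\E[f_j(u)^2/(1-f_0(u)^2)]$. Appendix C shows that
\begin{equation}\label{lam}
\lambda_1\le C\sigma^{1+2\delta},\qquad
\lambda_j\le\bar\lambda\equiv C(\sigma^{1+\delta}+\theta^{1+2\delta})\ln N,\qquad \sum_j\lambda_j\le C .
\end{equation}
Put
\[
e_4(\xi)=2\xi+(1-\xi)\frac{1+\delta}{2-\delta}.
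\]
Then \eqref{lam} gives $\lambda_1/k\le CN^{-e_1}$ and $\bar\lambda/k^2\le CN^{-\min(e_3,e_4)}\ln N$, with all exponents evaluated at $\xi$.

\begin{prop}\label{mom}
Let $0<\gamma<\xi/2$ and $D\le N^\gamma$. There is $c_3>0$ such that, if
\[
p\le c_3N^{e_1}\ln N\quad\text{and}\quad p\le N^{\min(e_3,e_4)-3\gamma},
\]
then for independent uniform $S,S'$,
\[
\sum_{d=1}^D\binom pd\E|\chi|^d=o(1).
\]
\end{prop}

\begin{proof}
Let $j=|S\cap S'|$ and $\beta=1/2-\xi$. Then
\[
\Pr(j\ge i)\le(k^2/N)^i\le N^{-\beta i},\qquad \rho=\frac{j-k^2/N}{k-k^2/N}.
\]
Thus $k|\rho|\le2k^2/N$ if $j=0$, and $k|\rho|\le j$ if $j\ge1$.

For $j\le N^{2\gamma}$ we have $|\rho|\le1/2$. If $c_3$ is small, it follows that
\[
p|\chi|\le p\lambda_1|\rho|+2p\bar\lambda\rho^2\le\tfrac\beta2\,k|\rho|\ln N .
\]
The sum over $d$ is at most $e^{p|\chi|}-1$. Hence $j=0$ contributes $o(1)$, and the values $1\le j\le N^{2\gamma}$ contribute at most $\sum_{j\ge1}N^{-\beta j/2}=o(1)$.

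For larger $j$ we use $|\chi|\le C$. The contribution is at most $N^{-\beta N^{2\gamma}}D(Cp)^D=o(1)$.
\end{proof}

\subsection{Proof of Theorem \ref{th3}}

We first choose $\xi$.

\medskip\noindent
(I) $1/3\le\delta\le1/2$. Here $e_3\ge e_4$ and $e_4-e_1=(2\xi-\delta)/(2-\delta)$. Take $\xi$ slightly larger than $\delta/2$. Then $e_1<\min(e_3,e_4)$, and $e_1$ is arbitrarily close to $\kappa(\delta)$. For $\delta=1/3$ we have $e_1=1$ exactly.

\smallskip\noindent
(II) $1/2\le\delta<3/2$. Here $e_4\ge e_3$. Take $\xi$ slightly smaller than $\min(\xi_*,1/2)$. Then $e_1\ge e_3$ by \eqref{cross}, and $e_3$ is arbitrarily close to $\kappa(\delta)$.

\medskip
With a sufficiently small $\gamma<\eps/2$, Proposition \ref{mom} therefore applies to all $p\le N^{\kappa(\delta)-\eps/2}$. For $\delta=1/3$ it applies to all $p\le c_3N\ln N$.

\medskip\noindent\emph{Low degree.} The likelihood ratio of $\E_1$ with respect to $\E_0$ is
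\[
\sum_{A\subset\{1,\dots,p\}}\E_S\prod_{i\in A}\bigl(\mathcal L_S(x_i,r_i)-1\bigr).
\]
Under $\E_0$ these terms are orthogonal, and the term indexed by $A$ has squared norm $\E\chi^{|A|}$. Terms with $|A|>D$ are orthogonal to every statistic of degree at most $D$. The Cauchy--Schwarz inequality gives
\[
|\E_1\psi-\E_0\psi|^2\le\operatorname{Var}_0\psi\sum_{d=1}^D\binom pd\E\chi^d ,
\]
which proves (i).

\medskip\noindent\emph{Statistical queries.} Take $p=\lfloor N^{\kappa(\delta)-\eps/2}\rfloor$, and let $D$ be the largest even integer not exceeding $N^\gamma$. By Proposition \ref{mom}, $\E\chi^D\le(D/p)^D$.

Let a query $\phi$ have means $\mu_0$ and $\mu_S$ under $P_0$ and $P_S$. Put $\Delta=\mu_S-\mu_0=\E_0[(\mathcal L_S-1)(\phi-\mu_0)]$. The Cauchy--Schwarz inequality for $D$ independent examples gives
\[
\E_S\Delta^D\le(\E\chi^D)^{1/2}(\operatorname{Var}_0\phi)^{D/2}\le\bigl(D\mu_0(1-\mu_0)/p\bigr)^{D/2}.
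\]
So, for all but a fraction $2^{-D}$ of the sets $S$,
\[
\Delta^2\le\frac{4D}p\,\mu_0(1-\mu_0)\le\frac{4D}p\bigl(\mu_S(1-\mu_S)+|\Delta|\bigr).
\]
For these sets, $\mu_0$ is a valid answer of $\mathrm{VSTAT}(p/8D)$, and $p/8D\ge N^{\kappa(\delta)-\eps}$.

Let the oracle answer $\mu_0$ whenever this is valid. Fix the random choices of the algorithm, and consider the queries it makes when every answer is $\mu_0$. By a union bound, its actual run is this one for all but a fraction $2^{N^\gamma/2-D}=o(1)$ of the sets $S$. The output of this run equals $w^S$ for at most one $S$. This proves (ii).

\section{Summary and Discussion}

We studied Ising perceptrons under noise which is restricted only by the exponent $\delta$, and obtained the following results.

\medskip\noindent{\bf Conditions for PL at finite $\alpha$}
\begin{enumerate}
\item For $0\le\delta<1/3$, PL is reached on-line, in a time proportional to the size of the data.
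\item For $1/3\le\delta<1/2$, PL is reached by the minimum-error algorithm. However, for some rules, statistics of degree $N^\gamma$ cannot even decide whether a given vector is the teacher.
\item For $\delta\ge1/2$, no algorithm reaches PL for all rules.
\end{enumerate}

\noindent{\bf Number of examples}

\smallskip
With unlimited computation the exponent of $N$ is $\max(1,\delta+1/2)$. In polynomial time the exponent $\kappa(\delta)$ of \eqref{kappa} is attained up to any $\eps>0$. The two differ exactly for $1/3<\delta<3/2$, and there $\kappa(\delta)$ cannot be lowered in the senses of Theorem \ref{th3}. At $\delta=1$, the exponent of input noise, they are $3/2$ and $7/4$.

\medskip
The two thresholds have a simple interpretation. A student at angle $\theta$ has about $N\theta^2$ wrong weights. An example carries information of order $\theta^{1+2\delta}$ about them, and comparison of the exponents gives $\delta=1/2$. For first moments, the noise can erase everything outside a band of width $\sigma\sim\theta^{2/(2-\delta)}$. The information left is of order $\sigma^{1+2\delta}$, and comparison with $\theta^2$ gives $\delta=1/3$. Li and Zhang \cite{LZ} found that this width is sufficient for a gradient to be informative. Equation \eqref{cancel} shows that a wider band need not add anything.

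The value $1/3$ also occurs in \cite{Ue}, where the replica symmetric solution changes its asymptotic form. It is set aside there because it does not describe the equilibrium. We have not shown that the two occurrences have a common cause.

Our lower bounds concern the least favourable rules in $\mathcal C(\delta,a)$. They do not assert that rules depending on $u^o$ alone are hard. It remains open to derive the hardness for all polynomial-time algorithms from a standard complexity assumption, and to remove the factor $N^\eps$ in Theorem \ref{th2}(ii).

\appendix

\section{Proof of Lemma \ref{start}}

Put $\eps_0=10^{-6}$. For a unit vector $w$, let $R=w\cdot\hat w^o$ and $g=\E_w[rx_\perp]$. Then $|g|\le1$, and by Lemma \ref{band},
\[
g\cdot\hat w^o=\E_w[r(u^o-uR)]\ge c\sigma^\delta\sin\vartheta-\sigma .
\]
Since $\delta<1$, there are constants $\sigma$ and $0<\eta\le\eps_0/16$ such that $g\cdot\hat w^o\ge4\eta$ whenever $-1/2\le R\le1-\eps_0/4$.

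Let $\tilde g$ be the average of $rx_\perp$ over $n=\lceil4N/\eta^2\rceil$ band examples. The centred summands have covariance at most $I$, and the fourth moment of their norm is at most $CN^2$. Hence $|\tilde g-g|^2$ has mean at most $N/n\le\eta^2/4$ and variance at most $(CnN^2+2n^2N)/n^4=O(1/N)$. So $|\tilde g-g|\le\eta$ with probability $1-o(1)$.

Replace $w$ by the normalization of $w+\eta\tilde g$. As $\tilde g\perp w$ and $|\tilde g|\le2$, normalizing moves the vector by at most $2\eta^2$. Therefore $R$ increases by at least $\eta^2$ while it is in the above interval, and it never decreases by more than $4\eta$.

Start from a coordinate vector, for which $|R|=N^{-1/2}$, and make $\lceil2/\eta^2\rceil$ steps. At some step $R$ exceeds $1-\eps_0/4$, and afterwards it stays at least $1-\eps_0/2$. At the end $\sin^2\vartheta\le\eps_0$, and \eqref{round} completes the proof.

\section{Proof of Lemma \ref{game}}

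The player keeps a symmetric matrix $H$, initially zero, and holds $Z=e^{-H}/\tr e^{-H}$. Put
\[
\Psi=\ln\tr e^{-H}+\tr HZ^o .
\]
Initially $\Psi=\ln l$. Always $\Psi\ge0$, as is seen from the least eigenvalue of $H$.

We use the Golden--Thompson inequality $\tr e^{A+B}\le\tr e^Ae^B$ for symmetric matrices, and $e^{-s}\le1-s+s^2$ for $|s|\le1$. They show that adding to $H$ a symmetric matrix $V$ with $\|V\|\le1$ changes $\Psi$ by at most
\[
-\tr V(Z-Z^o)+\tr V^2Z .
\]

For a correction, the player adds $V=\zeta J/2$, and $\Psi$ decreases by at least $\zeta^2/4$. For a loss, the player adds $V=J/(\Lambda\sqrt n)$. Summing over all moves gives
\[
0\le\ln l-\frac1{\Lambda\sqrt n}\sum_{\rm losses}\tr J(Z-Z^o)+1,
\]
which is the first assertion. A loss increases $\Psi$ by at most 3, which gives the bound on the number of corrections.

In \S5 all dimensions and norms, as well as $1/\zeta$, are polynomial in $N$. It is therefore enough to compute $Z$ to accuracy $e^{-N}$. This takes polynomial time and changes the estimates only by exponentially small terms.

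\section{Estimates of the Hermite coefficients}

We prove \eqref{lam}. Since $|f_0|\le7/8$, we have $\lambda_j\le C\,\E f_j(u)^2$. Parseval's identity then gives $\sum_j\lambda_j\le C$. By symmetry it is enough to consider $u>0$.

For $u\le\sigma$ we have $|f|\le3m(u)\le\sigma^\delta$. This region contributes at most $C\sigma^{1+2\delta}$ to each $\lambda_j$. By \eqref{cancel} it is the only contribution to $\lambda_1$.

Let $u>\sigma$ and $j\ge1$. By the Cauchy--Schwarz inequality, the first term of \eqref{f} contributes to $|f_j(u)|$ at most
\[
4m(u)\Pr(z\le-s)^{1/2}\le u^\delta e^{-s^2/4}.
\]
Cram\'er's inequality states that the orthonormal Hermite polynomials satisfy $|h_j(z)|\le1.09\,e^{z^2/4}$ for all $j$ and $z$ \cite[22.14.17]{AS}. Hence the second term contributes at most $Cg(u)\bar s$. With \eqref{g} we obtain
\[
|f_j(u)|\le Cu^\delta e^{-s^2/4}/\bar s .
\]
It follows that
\[
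\lambda_j\le C\sigma^{1+2\delta}+C\theta^2\int_\sigma^\theta u^{2\delta-2}\,du+C\theta^{1+2\delta}.
\]
The integral is at most $(\sigma^{2\delta-1}+\theta^{2\delta-1})\ln(\theta/\sigma)$, and $\theta^2\le C\sigma^{2-\delta}$. This gives $\lambda_j\le\bar\lambda$.

\end{document}
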